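# Optimal Selection of Time-Varying Key-terms for Conversational Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational contextual bandits learn a user's preferences by asking about key-terms, and the key-terms on offer may change over time. Wang et al. (2023) designed their max-confidence-radius (MCR) strategy for this case. We ask how much an agent that sees the key-term sets one at a time can learn, compared with a clairvoyant that knows all the sets in advance. Learning is measured by the reduction in the mean squared error of the preference estimate. For $n$ conversations with at most $K$ key-terms each in dimension $d$, we prove that the optimal competitive ratio is
$$\Theta\big(\min\{K,\sqrt d,\sqrt{\log n}\}\big).$$
On some streams the clairvoyant learns almost everything and every online strategy learns almost nothing. The ratio of MCR is $\Theta(\min\{d,\log n\})$, and slowly shrinking its regularizer improves this to $O(\sqrt{\log n})$. We also determine the optimal ratio, up to absolute constants, for a general class of concave spectral criteria.

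## 1 Introduction

A conversational recommender shortens its cold start by asking users about key-terms such as *sports*. In the model of Zhang et al. (2020), each answer is a noisy linear measurement of the preference vector. Wang et al. (2023) pool answers and rewards in one ridge regression, called ConLinUCB, and give two ways to choose the questions. ConLinUCB-BS samples from a barycentric spanner of a fixed key-term set. ConLinUCB-MCR asks about the key-term with the largest confidence radius, so it also applies when the set changes.

Two questions about changing sets remain. (a) Does MCR choose well? Its regret proof drops the key-term observations from the covariance matrix, so the same bound holds for every strategy. (b) How well can any strategy choose without knowing which key-terms will come later?

One might expect that foresight is worth only a constant factor. If all key-terms lie along coordinate axes, the problem is online matching with concave returns, and a greedy rule achieves half of the optimum.

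This expectation fails once key-terms drift. Two nearly parallel key-terms reveal their difference only if both are measured very precisely. Suppose *sports* means football this month and includes a little skiing next month. Asking about *sports* again today looks wasteful, yet it lets the agent isolate the taste for skiing later. An agent that does not know which key-term will drift must spread this effort over all of them.

We quantify this loss and match it with two strategies.

- **ConLinUCB-AR** is MCR with an annealed regularizer. It is deterministic and does not need the horizon.
- **ConLinUCB-PS** samples from a partial spanner of the current set.

Our contributions are as follows.

- We prove that the optimal competitive ratio is $\Theta(\min\{K,\sqrt d,\sqrt{\log n}\})$, for all values of the three parameters (Theorem 6).
- We give streams on which the clairvoyant removes a $1-o(1)$ fraction of the error and every online strategy removes an $o(1)$ fraction (Corollary 7).
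- We give a formula for the optimal ratio under general concave spectral criteria (Theorem 8). No criterion that grows more slowly than the information gain admits a constant ratio.
- We show that the ratio of MCR is $\Theta(\min\{d,\log n\})$ in the worst case and constant for i.i.d. sets. Myopic error minimization can lose a factor polynomial in $n$ (Theorems 10 and 11).

## 2 Related Work

Zhang et al. (2020) introduced conversational contextual bandits. Their ConUCB picks the key-term that most reduces a weighted estimation error. Wang et al. (2023) and Liu et al. (2025) give more explorative strategies, whose improved guarantees rely on a fixed, sufficiently rich key-term set or on random perturbations. We allow arbitrary sets and compare with the best choices in hindsight.

On a fixed set, MCR is the sequential design of Wynn (1970). Zanette et al. (2021) study the same rule on i.i.d. sets. Our objective is Bayesian A-optimality. It is not submodular, and offline greedy guarantees for it depend on the conditioning of the data (Bian et al. 2017; Chamon and Ribeiro 2017). For axis-aligned vectors it is submodular, and constant competitive ratios are classical (Fisher, Nemhauser, and Wolsey 1978; Devanur and Jain 2012).

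The closest work is that of Eghbali and Fazel (2016) and Eghbali, Saunderson, and Fazel (2018). They analyze online greedy algorithms for matrix objectives through surrogates with order-reversing gradients. The second paper designs such surrogates for budgeted D- and A-optimal design by solving a convex program. Our deterministic upper bounds use their primal–dual principle, with explicit surrogates. To our knowledge, no super-constant lower bound was known for our problem.

Partial spanners are related to the spectral spanners of Indyk et al. (2020). We build them from the design criterion of Mariet and Sra (2017) and an inequality from volume sampling (Deshpande et al. 2006). Geometrically growing, nearly parallel vectors, which our hard streams use, are a known obstacle in online low-rank approximation (Bhaskara et al. 2019).

## 3 Problem Settings

We identify a key-term with its feature vector. A *stream* is a sequence $\mathcal K_1,\dots,\mathcal K_n$ of nonempty subsets of the unit ball of $\mathbb R^d$, each of size at most $K$. For $d\ge2$, every such vector is the average of two unit-norm arms, so it is a valid key-term in the model of Wang et al.

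At step $t$ the agent sees $\mathcal K_t$, chooses $x_t\in\mathcal K_t$, and observes $x_t^\top\theta^*$ plus independent $N(0,1)$ noise. A recommended arm can be entered in the stream as a set of size one. Write
$$S_t=\sum_{j\le t}x_jx_j^\top,\qquad M_t=I+S_t .$$
Thus $M_t$ is the ConLinUCB matrix with regularizer $\beta=1$. Any $\beta\ge1$ reduces to this case on dividing the vectors by $\sqrt\beta$.

Under the prior $\theta^*\sim N(0,I)$, the ridge estimate $\theta_n$ is the posterior mean and $M_n^{-1}$ is the posterior covariance, even when the questions are chosen adaptively. Hence
$$\mathbb E\|\theta_n-\theta^*\|^2=d-\mathbb E f(S_n),\qquad f(S)=\operatorname{tr}\big(S(I+S)^{-1}\big).$$
We call $f$ the *gain*. The clairvoyant's gain $\mathrm{OPT}$ is the maximum of $f(S^*)$ over all $S^*=\sum_t y_ty_t^\top$ with $y_t\in\mathcal K_t$.

A strategy is *$R$-competitive* if $\mathrm{OPT}\le R\cdot\mathbb E f(S_n)$ for every stream fixed in advance. Let $\mathrm{CR}(n,d,K)\ge1$ be the infimum of $R$ over online strategies. A strategy may randomize, use past answers, and know $n$, $d$ and $K$.

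## 4 Algorithms and Theoretical Analysis

We first describe a family of greedy rules, then our two strategies, and then their guarantees. Estimation and arm selection remain those of ConLinUCB.

### 4.1 General Greedy Framework

A greedy rule forms a positive definite matrix $Q_t$ from the past and selects
$$x_t\in\arg\max_{x\in\mathcal K_t}x^\top Q_tx .$$
If $Q_t\succeq Q$ for all $t$, then every clairvoyant choice satisfies
$$\operatorname{tr}(QS^*)\le\sum_t y_t^\top Q_ty_t\le\sum_t x_t^\top Q_tx_t. \tag{1}$$
For $\gamma>0$ let $Y_\gamma(S)=(I+S/\gamma)^{-1}$. MCR is the rule $Q_t=Y_1(S_{t-1})$.

### 4.2 ConLinUCB with an Annealed Regularizer (ConLinUCB-AR)

MCR is too willing to return to a direction it already knows well. A smaller regularizer gives unexplored directions a higher priority. ConLinUCB-AR uses
$$Q_t=Y_{\gamma_t}(S_{t-1}),\qquad \gamma_t=L_t^{-1/2},\qquad L_t=1+\ln(1+t).$$
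Equivalently, it maximizes the confidence radius computed from $\gamma_tI+S_{t-1}$. The estimate itself still uses $M_t$.

### 4.3 ConLinUCB with Key-terms from a Partial Spanner (ConLinUCB-PS)

A design that covers every direction of a key-term set loses a factor $d$. It is cheaper to cover only the distances to low-dimensional subspaces.

**Definition 1 (Partial spanner).** A distribution $p$ on $\mathcal K$, with $V=\mathbb E_{x\sim p}[xx^\top]$, is an *$r$-partial spanner* if
$$\|Py\|^2\le2(r+1)\operatorname{tr}(PV)$$
for every $y\in\mathcal K$ and every orthogonal projection $P$ with $\dim\ker P\le r$.

ConLinUCB-PS draws $x_t$ from a $\lfloor\sqrt d\rfloor$-partial spanner of $\mathcal K_t$, independently of the past.

### 4.4 Theoretical Analysis

All proofs are in the Appendix. Let $D(S)=\ln\det(I+S)$. The first lemma relates both sides of (1) to the gain.

**Lemma 1.** Let $S,S^*\succeq0$, $\|x\|\le1$ and $S'=S+xx^\top$.

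- (a) If $\gamma\ge1$, then $x^\top Y_\gamma(S)x\le2\gamma[D(S'/\gamma)-D(S/\gamma)]$.
- (b) If $\gamma\le1$, then $x^\top Y_\gamma(S)x\le2[f(S')-f(S)]+2\gamma[D(S')-D(S)]$.
- (c) For every $\gamma>0$, $f(S^*)\le(1+1/\gamma)f(S)+2\operatorname{tr}(Y_\gamma(S)S^*)$.

The next two lemmas concern sampling strategies.

**Lemma 2.** Every nonempty finite $\mathcal K\subset\mathbb R^d$ has an $r$-partial spanner for every integer $r\ge1$.

**Lemma 3.** If $x_1,\dots,x_n$ are independent and lie in the unit ball, then $\mathbb E f(S_n)\ge\frac12f(\mathbb E S_n)$.

**Theorem 4.**

- (a) On every stream and for every $n$, ConLinUCB-AR satisfies $\mathrm{OPT}\le(5+9\sqrt{L_n})f(S_n)$.
- (b) ConLinUCB-PS is $8(\sqrt d+1)$-competitive.
- (c) Uniform sampling from $\mathcal K_t$ is $2K$-competitive.

Part (a) holds for each realized stream, so the sets and the recommended arms may depend on the history.

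The following lemma supplies the hard streams. Each of their sets is orthogonal, so the difficulty comes only from the drift between sets.

**Lemma 5.** Let $r,J\ge1$ be integers and $s>0$. Put $q=\lceil6s4^J\rceil$ and $n_0=qr(J+r)$. There is a random stream of length $n_0$ in $\mathbb R^{r+J}$, with $r$ orthogonal vectors in each set, such that:

- (a) every realization admits a choice with $S^*\succeq\frac49rs\,I$;
- (b) for every online strategy and every nondecreasing concave $\phi$,
$$\mathbb E\operatorname{tr}\phi(S_{n_0})\le r\,\phi(n_0)+J\,\phi(4s/3).$$

Together these give our main result.

**Theorem 6.** For all $n\ge2$ and $d,K\ge1$, with absolute implied constants,
$$\mathrm{CR}(n,d,K)=\Theta\big(\min\{K,\sqrt d,\sqrt{\log n}\}\big).$$

The gap can cover nearly the whole prior error $d$.

**Corollary 7.** For every integer $k\ge1$ there is a random stream in dimension $d=k^3+k^2$ on which the clairvoyant has mean squared error at most $(3/k)d$, while every online strategy has mean squared error at least $(1-3/k)d$.

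These streams are exponentially long. By Theorem 4(a), a ratio of $R$ always requires length $e^{\Omega(R^2)}$.

We next replace $f(S)$ by $\operatorname{tr}\phi(S)$. Call $\phi:[0,\infty)\to[0,\infty)$ a *criterion* if it is concave and nondecreasing, with $\phi(\mu)=\mu$ on $[0,1]$. The last condition says that one answer does not saturate a direction. Let $\mathrm{CR}_n(\phi)$ be the optimal ratio for streams of length $n$, with no restriction on $d$ or $K$. Define
$$h(s)=\inf_{0<\mu\le n}\frac{\phi(\mu)}{\ln(1+\mu/s)},\qquad \Lambda_n(\phi)=\sup_{0<s\le n}\frac{\phi\big(s\,\phi(s)/h(s)\big)}{\phi(s)} .$$

**Theorem 8.** For every criterion $\phi$ and every $n\ge1$,
$$\Lambda_n(\phi)/60\le\mathrm{CR}_n(\phi)\le50\,\Lambda_n(\phi).$$
The upper bound is attained by a greedy rule that maximizes a fixed nonnegative combination of squared confidence radii with different regularizers.

**Corollary 9.** Every criterion satisfies $\mathrm{CR}_n(\phi)\ge\frac1{60}\sqrt{\ln(1+n)/\phi(n)}$. If $\phi(\mu)=(1+\ln\mu)^a$ for $\mu\ge1$, where $a\in[0,1]$, then $\mathrm{CR}_n(\phi)=\Theta\big(L_n^{(1-a)/2}\big)$.

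Up to constant factors, $a=0$ is the gain $f$ and $a=1$ is the information gain $D$.

## 5 Comparison with Existing Strategies

We now evaluate two baselines. One is MCR. The other is the *myopic rule*, which maximizes $f(S_{t-1}+xx^\top)$ and is the unweighted form of the ConUCB rule.

**Theorem 10.** Let $n,K\ge2$. The competitive ratio of MCR is $\Theta(\min\{d,\log n\})$. That of the myopic rule is $\Omega(\min\{d,n^{1/6}\})$.

In high dimension, therefore, MCR has an exponentially smaller ratio than the myopic rule. For large sets, its ratio is still the square of the optimal one.

Wang et al. drew their changing sets independently in their experiments. In that regime MCR needs no modification.

**Theorem 11.** If $\mathcal K_1,\dots,\mathcal K_n$ are i.i.d. from any distribution, then MCR satisfies $\mathbb E\,\mathrm{OPT}\le34\,\mathbb E f(S_n)$.

## 6 Conclusion

We determined, up to absolute constants, the cost of not knowing future key-terms. The cost is unbounded in general, and the optimal order is attained by annealed MCR, partial spanners or uniform sampling, depending on the regime. Our results concern preference estimation and do not give new bounds on cumulative regret. It remains open whether a deterministic strategy achieves $O(\sqrt d)$, and what the exact constants are.

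# Appendix

We use Peierls' inequality throughout. For concave $\phi$, $S\succeq0$ and any orthonormal basis $(z_i)$, Jensen's inequality gives
$$\operatorname{tr}\phi(S)=\sum_iz_i^\top\phi(S)z_i\le\sum_i\phi(z_i^\top Sz_i). \tag{2}$$
A stream can be embedded in a higher dimension, or padded with copies of $\{0\}$, without changing any gain.

## A Proof of Lemma 1

(a) The number $\ell=x^\top Y_\gamma(S)x/\gamma$ lies in $[0,1]$. By the matrix determinant lemma, $D(S'/\gamma)-D(S/\gamma)=\ln(1+\ell)\ge\ell/2$.

(b) For $\mu\ge0$ and $\gamma\le1$ we have $\gamma(1+\mu)\le\gamma+\mu$, so
$$\frac{\gamma}{\gamma+\mu}-\frac{\gamma}{1+\mu}=\frac{\gamma(1-\gamma)}{(\gamma+\mu)(1+\mu)}\le\frac1{(1+\mu)^2}.$$
With $M=I+S$, this gives $Y_\gamma(S)\preceq M^{-2}+\gamma M^{-1}$. By the Sherman–Morrison formula,
$$f(S')-f(S)=\frac{x^\top M^{-2}x}{1+x^\top M^{-1}x}\ge\frac12x^\top M^{-2}x. \tag{3}$$
Part (a) with regularizer $1$ bounds $x^\top M^{-1}x$ by $2[D(S')-D(S)]$.

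(c) Let $(\mu_i,z_i)$ be the eigenpairs of $S$ and put $m_i=z_i^\top S^*z_i$. By (2), $f(S^*)\le\sum_i\min\{1,m_i\}$. If $\mu_i\ge\gamma$, then $1\le(1+1/\gamma)\mu_i/(1+\mu_i)$. Otherwise $m_i\le2m_i\gamma/(\gamma+\mu_i)$. Sum over $i$. ∎

## B Proof of Lemma 2

Suppose $\mathcal K$ spans a space of dimension $k\le r$. The Kiefer–Wolfowitz theorem gives a distribution with $yy^\top\preceq kV$ for all $y\in\mathcal K$, which suffices.

Otherwise put $k=r+1$. Choose $p$ to maximize $E_k(V)$, the sum of the $k\times k$ principal minors of $V$. This is the $k$-th elementary symmetric polynomial of the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $V$, and its maximum is positive.

Work in an eigenbasis of $V$, and let $\lambda_{-i}$ omit the $i$-th eigenvalue. For $y\in\mathcal K$, the derivative in the direction $yy^\top-V$ is nonpositive, so
$$\sum_iy_i^2E_{k-1}(\lambda_{-i})\le kE_k(\lambda).$$
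Let $\delta=\sum_{j\ge k}\lambda_j>0$. Each monomial of $E_k(\lambda_{-i})$ is a monomial of $E_{k-1}(\lambda_{-i})$ times its factor of largest index, and that index is at least $k$. Therefore
$$E_k(\lambda)=\lambda_iE_{k-1}(\lambda_{-i})+E_k(\lambda_{-i})\le(\lambda_i+\delta)E_{k-1}(\lambda_{-i}).$$
The two displays give $y^\top(V+\delta I)^{-1}y\le k$, that is, $yy^\top\preceq k(V+\delta I)$. Conjugating by $P$ and taking operator norms yields $\|Py\|^2\le k(\operatorname{tr}(PV)+\delta)$. When $\dim\ker P\le r$, Ky Fan's principle gives $\delta\le\operatorname{tr}(PV)$. ∎

## C Proof of Lemma 3

Let $V_t=\mathbb E[x_tx_t^\top]$, $M_{-t}=M_n-x_tx_t^\top$ and $\ell_t=x_t^\top M_{-t}^{-1}x_t\le1$. By Sherman–Morrison,
$$f(S_n)=\sum_tx_t^\top M_n^{-1}x_t=\sum_t\frac{\ell_t}{1+\ell_t}\ge\frac12\sum_t\ell_t .$$
Independence and the operator convexity of the inverse give
$$\mathbb E\ell_t=\operatorname{tr}\big(V_t\,\mathbb E[M_{-t}^{-1}]\big)\ge\operatorname{tr}\big(V_t(\mathbb EM_{-t})^{-1}\big)\ge\operatorname{tr}\big(V_t(I+\mathbb ES_n)^{-1}\big).$$
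The right-hand sides sum to $f(\mathbb ES_n)$. ∎

## D Proof of Theorem 4

(a) Write $f_n=f(S_n)$ and $D_t=D(S_t)$. The eigenvalues of $S_t$ are at most $t$, and $(1+1/\mu)\ln(1+\mu)\le1+\ln(1+\mu)$. Hence
$$D_t\le L_tf(S_t)\le L_tf_n. \tag{4}$$
So $\gamma_t\le\sqrt{f_n/D_t}$ whenever $D_t>0$, and
$$\sum_t\gamma_t(D_t-D_{t-1})\le\sqrt{f_n}\sum_{t:D_t>0}\frac{D_t-D_{t-1}}{\sqrt{D_t}}\le2\sqrt{f_nD_n}\le2\sqrt{L_n}\,f_n .$$
Since $S_{t-1}/\gamma_t\preceq S_n/\gamma_n$, inequality (1) applies with $Q=Y_{\gamma_n}(S_n)$. With Lemma 1(b) it gives $\operatorname{tr}(QS^*)\le(2+4\sqrt{L_n})f_n$. Lemma 1(c) now gives
$$f(S^*)\le(1+\sqrt{L_n})f_n+2(2+4\sqrt{L_n})f_n .$$

(b) Let $\bar S=\mathbb ES_n$ and $r=\lfloor\sqrt d\rfloor$. Let $j$ be the number of eigenvalues of $\bar S$ that are at least $1$, and let $P$ project onto the span of the remaining eigenvectors. Then $j+\operatorname{tr}(P\bar S)\le2f(\bar S)$.

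If $j>r$, then $\mathrm{OPT}\le d\le j\sqrt d\le2\sqrt d\,f(\bar S)$. If $j\le r$, then (2) and Definition 1 give
$$f(S^*)\le j+\operatorname{tr}(PS^*)\le j+2(r+1)\operatorname{tr}(P\bar S)\le4(r+1)f(\bar S).$$
In both cases Lemma 3 finishes the proof.

(c) Here $\mathbb ES_n\succeq S^*/K$, so $f(\mathbb ES_n)\ge f(S^*)/K$. Apply Lemma 3. ∎

## E Proof of Lemma 5

**The stream.** Let $u_1,\dots,u_r,e_1,\dots,e_J$ be an orthonormal basis. Draw $I_1,\dots,I_J$ independently and uniformly from $\{1,\dots,r\}$. For $1\le i\le r$ and $1\le\tau\le J+1$ define
$$v_{i,\tau}=2^\tau\sqrt s\,\Big(u_i+\sum_{\sigma<\tau:\ I_\sigma=i}2^{-\sigma}e_\sigma\Big).$$
After phase $\tau$, every vector doubles in scale, and vector $I_\tau$ also tilts toward the new direction $e_\tau$.

Phase $\tau$ offers the set $\{v_{i,\tau}/\sqrt q:1\le i\le r\}$ repeatedly. It lasts $qr$ steps if $\tau\le J$, and $qr^2$ steps if $\tau=J+1$. The total length is $n_0$. The vectors in each set have disjoint supports, and $\|v_{i,\tau}\|^2\le\frac43s4^{J+1}\le q$.

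**(a)** In phase $\tau\le J$ the clairvoyant always takes vector $I_\tau$. In the last phase it takes each vector $qr$ times. Then $S^*=rBB^\top$, where $B$ has the columns $v_{I_\tau,\tau}$ for $\tau\le J$ and $v_{i,J+1}$ for $i\le r$.

Fix $i$. Let $\tau_1<\dots<\tau_k=J+1$ list the phases with $I_\tau=i$, followed by $J+1$. Then
$$\sqrt s\,u_i=2^{-\tau_1}v_{i,\tau_1},\qquad \sqrt s\,e_{\tau_j}=2^{\tau_j-\tau_{j+1}}v_{i,\tau_{j+1}}-v_{i,\tau_j}\quad(j<k).$$
Over all $i$, these identities say that $\sqrt s\,I=BC$ for a matrix $C$ whose absolute row and column sums are at most $3/2$. Hence $\|C\|\le3/2$, and $sI=BCC^\top B^\top\preceq\frac94BB^\top$.

**(b)** Let $H$ be the span of the $r$ vectors $v_{i,J+1}$, and let $P$ project onto $H^\perp$, which has dimension $J$. We have
$$v_{i,\tau}=2^{\tau-J-1}v_{i,J+1}-\sqrt s\sum_{\sigma\ge\tau:\ I_\sigma=i}2^{\tau-\sigma}e_\sigma ,$$
and therefore
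$$\|Pv_{i,\tau}\|^2\le s\sum_{\sigma=\tau}^J4^{\tau-\sigma}\,\mathbf 1\{I_\sigma=i\}.$$

The sets shown up to phase $\tau$ depend only on $I_1,\dots,I_{\tau-1}$. So each index chosen by the agent in phase $\tau$ is independent of $I_\tau,\dots,I_J$. Each step of phases $1,\dots,J$ thus has $\mathbb E\|Px_t\|^2\le4s/(3qr)$, and the last phase has $Px_t=0$. It follows that $\mathbb E\operatorname{tr}(PS_{n_0})\le4sJ/3$.

Apply (2) in a basis adapted to $H\oplus H^\perp$. Since $\|S_{n_0}\|\le n_0$ and $\phi$ is nondecreasing and concave,
$$\operatorname{tr}\phi(S_{n_0})\le r\phi(n_0)+J\phi\big(\operatorname{tr}(PS_{n_0})/J\big).$$
Take expectations and use Jensen's inequality. ∎

## F Proof of Theorem 6 and Corollary 7

For the upper bound, run the strategy of Theorem 4 with the smallest guarantee.

For the lower bound, put $r=\big\lfloor\min\{K,\sqrt{d/2},\sqrt{\log_{64}n}\}\big\rfloor$. It suffices to show $\mathrm{CR}(n,d,K)\ge(r+1)/8$, which is trivial if $r=0$. Otherwise apply Lemma 5 with $J=r^2$, $s=1/r$ and $\phi(\mu)=\mu/(1+\mu)$. The stream fits, because $r+r^2\le d$ and $n_0\le14r^24^{r^2}\le64^{r^2}\le n$.

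Every realization has $\mathrm{OPT}\ge\frac4{13}r(r+1)$. For any strategy, some realization gives it expected gain at most $r+\frac43r$. The ratio on that fixed stream is at least $\frac{12}{91}(r+1)\ge(r+1)/8$.

For Corollary 7, take $r=k^2$, $J=k^3$ and $s=1/k$. The clairvoyant's error is $\operatorname{tr}\big((I+S^*)^{-1}\big)\le9d/(4k)$. The expected online gain is at most $\frac73k^2\le3d/k$. ∎

## G Proof of Theorem 8

Write $F(S)=\operatorname{tr}\phi(S)$ and $\Lambda=\Lambda_n(\phi)$. The function $h$ is positive and nondecreasing. The function $h(s)/s$ is nonincreasing, because $s\ln(1+\mu/s)$ increases with $s$. The definition of $h$ also gives
$$h(s)\le s,\qquad h(s)\ln(1+\mu/s)\le\phi(\mu)\quad(0\le\mu\le n), \tag{5}$$
where the first bound comes from $\mu\to0$. Taking $s=1$ shows that $\Lambda\ge1$.

**Lower bound.** Fix $s,\mu\in(0,n]$, and put $\ell=\ln(1+\mu/s)$ and $\kappa=\ell\phi(s)/\phi(\mu)$. Since $\Lambda$ is the supremum of $\phi(\kappa s)/\phi(s)$ over $s$ and $\mu$, it suffices to bound this quotient by $60\,\mathrm{CR}_n(\phi)$. If $\kappa\le8$, the quotient is at most $8$ by concavity. So assume $\kappa>8$.

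Then $\mu>\max\{s,1\}$. Indeed, otherwise $\phi(s)/s\le\phi(\mu)/\mu$, which forces $\kappa\le1$. It follows that $\ell\ge\kappa>8$ and $s\ell\ge\kappa>1$.

Apply Lemma 5 with this $s$, with $J=\lfloor\ell/4\rfloor\ge\ell/8$, and with $r=\lfloor\kappa/4\rfloor\ge\kappa/8$. Since $\ell\ge8$,
$$n_0\le s\,(\ell+6e^{0.35\ell})\,\ell^2/8\le s(e^\ell-1)=\mu\le n .$$
Every online strategy has
$$\mathbb EF(S_{n_0})\le\tfrac\kappa4\phi(\mu)+\tfrac43J\phi(s)=\big(\tfrac\ell4+\tfrac43J\big)\phi(s)\le\tfrac{10}3J\phi(s).$$
The clairvoyant has $F(S^*)\ge J\phi(\kappa s/18)\ge J\phi(\kappa s)/18$. This proves the lower bound.

**The strategy.** Let $k^*$ be the least integer with $2^{k^*}>\phi(n)$. For $0\le k<k^*$ let $a_k$ be the least solution of $\phi(a_k)=2^k$, and put $a_{k^*}=n$. Thus $1=a_0\le\dots\le a_{k^*}$ and $\phi(a_k)\le2^k$ for all $k$.

Let $\bar h$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ with $\bar h(a_k)\ge h(a_k)$ for all $k$. It vanishes at $0$, is piecewise linear with breakpoints among the $a_k$, and is constant beyond $n$. So $\bar h(\mu)=\sum_kw_k\min\{1,\mu/a_k\}$ for some $w_k\ge0$. With $c=h(1)\le1$, define
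$$g_0(\mu)=\frac c{c+\mu},\qquad g_1(\mu)=\sum_k\frac{w_k}{a_k+\mu},\qquad g=g_0+g_1 .$$
Then $\bar h(\mu)/(2\mu)\le g_1(\mu)\le\bar h(\mu)/\mu$. The strategy is the greedy rule with
$$Q_t=g(S_{t-1})=Y_c(S_{t-1})+\sum_k\frac{w_k}{a_k}Y_{a_k}(S_{t-1}).$$

**Step 1: the total score.** We claim that, for $0\le\mu\le n$,
$$\sum_kw_k\ln(1+\mu/a_k)=\int_0^\mu g_1\le10\phi(\mu). \tag{6}$$
By (5), $\bar h(\mu)\le\mu$, so $g_1\le1$. This proves (6) for $\mu\le1$.

For $j<k^*$, the monotonicity of $h(s)$ and of $h(s)/s$ shows that the line $\mu\mapsto h(a_j)+\mu h(a_{j+1})/a_{j+1}$ lies above every point $(a_k,h(a_k))$. It therefore lies above $\bar h$. Using (5),
$$\int_{a_j}^{a_{j+1}}g_1\le h(a_j)\ln\frac{a_{j+1}}{a_j}+h(a_{j+1})\le\Big(1+\frac1{\ln2}\Big)\phi(a_{j+1})\le5\cdot2^j .$$
For $\mu\in[a_k,a_{k+1}]$, the integral in (6) is thus at most $1+5(2^{k+1}-1)\le10\phi(\mu)$, as claimed.

Now apply (1) with $Q=g(S_n)$, followed by Lemma 1(a,b), (5) and (6). Since $f\le F$,
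$$\operatorname{tr}(g(S_n)S^*)\le2f(S_n)+2cD(S_n)+2\sum_kw_kD(S_n/a_k)\le24F(S_n). \tag{7}$$

**Step 2: a pointwise bound.** Concavity gives $\phi(m)\le\phi(z)(1+m/z)$ for $m\ge0$ and $z>0$. Taking $z=s\phi(s)/h(s)$ yields
$$\phi(m)\le\Lambda\big(\phi(s)+m\,h(s)/s\big)\qquad(0<s\le n).$$
We deduce that, for $0\le\mu\le n$,
$$\phi(m)\le2\Lambda\big(\phi(\mu)+m\,g(\mu)\big). \tag{8}$$

- If $\mu\in[a_k,a_{k+1}]$, take $s=a_{k+1}$. Then $\phi(s)\le2\phi(\mu)$ and $h(s)/s\le2g_1(s)\le2g_1(\mu)$.
- If $0<\mu\le1$, take $s=\mu$. Then $h(s)/s\le\min\{1,c/\mu\}\le2g_0(\mu)$.
- If $\mu=0$, use $\phi(m)\le m=m\,g_0(0)$.

Apply (2) to $S^*$ in an eigenbasis of $S_n$, and then use (8) and (7). This gives $F(S^*)\le2\Lambda(1+24)F(S_n)$. ∎

## H Proof of Corollary 9

Let $c=h(1)\le\min\{1,\phi(n)/\ln(1+n)\}$. At $s=\sqrt c$ we have $h(s)\le c$, so $s\phi(s)/h(s)\ge1$ and $\Lambda\ge c^{-1/2}$. This proves the first claim.

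For the second, $c=\Theta(L_n^{a-1})$, so it remains to show $\Lambda=O(c^{-1/2})$. We have $c\ln(1+\mu/c)\le2\phi(\mu)$ on $[0,n]$. Indeed, the left side is at most $\mu$ for $\mu\le1$, and at most $c\ln(1+\mu)+c\ln(1/c)\le\phi(\mu)+1$ for $\mu\ge1$. Hence $h(c)\ge c/2$, and so $h(s)\ge\frac12\min\{s,c\}$ for all $s$. We bound the quotient defining $\Lambda$ in three ranges.

- For $s\le c$, it is at most $\phi(2s)/\phi(s)\le2$.
- For $c<s\le1$, the bound $\phi(z)\le2\sqrt z$ gives $\phi(2s^2/c)/s\le2\sqrt{2/c}$.
- For $s>1$, submultiplicativity of $\phi$ on $[1,\infty)$ gives the bound $\phi(2/c)\phi(s^2)/\phi(s)\le4\sqrt{2/c}$. ∎

## I Proof of Theorem 10

**MCR, upper bound.** By (1) and Lemma 1(a,c) with $\gamma=1$,
$$\mathrm{OPT}\le2f(S_n)+4D(S_n).$$
By (4) this is at most $(2+4L_n)f(S_n)$. If $f(S_n)\ge1/2$, then also $\mathrm{OPT}\le d\le2d\,f(S_n)$. If $f(S_n)<1/2$, all eigenvalues of $S_n$ are below $1$, so $D(S_n)\le2f(S_n)$ and $\mathrm{OPT}\le10f(S_n)$.

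**MCR, lower bound.** Let $J=\min\{d-1,\lfloor\log_2(n+1)\rfloor\}$, and let $e_0,\dots,e_J$ be orthonormal. For $1\le j\le J$ and $2^{j-1}\le t<2^j$, offer $\{e_0,\,2^{-j/2}e_j\}$. By induction MCR always picks $e_0$, whose score $1/t$ exceeds $2^{-j}$. Its gain is below $1$. Always picking the other vector gives gain $J/3$.

**Myopic rule.** Let $k\ge1$ and $\nu=64k^3$, and let $u,e_0,e_1,\dots,e_k$ be orthonormal. First offer $\{u\}$ for $\nu$ steps. Then, for $j=1,\dots,k$:

1. Offer $\{(u+\nu^{-1/2}e_j)/\sqrt2\}$ for $\nu/k$ steps.
2. Offer $\{e_0/\nu,\,y_j\}$ for $\nu^2/k$ steps, where
$$y_j=\frac1{2\nu}\Big[\Big(1+\nu+\frac{j\nu}{2k}\Big)u+\frac{\sqrt\nu}{2k}\sum_{i=1}^je_i\Big].$$

All vectors lie in the unit ball, and the stream has length $2\nu+\nu^2\le2^{13}k^6$.

Suppose the rule has so far always preferred $e_0/\nu$. During item 2 of round $j$, its matrix $M$ satisfies $y_j=Mu/(2\nu)$. By the identity in (3), $y_j$ would add at most $1/(4\nu^2)$ to the gain. If $m\le1-\nu^{-2}$ is the current mass on $e_0$, then $e_0/\nu$ adds
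$$\frac{\nu^{-2}}{(1+m)(1+m+\nu^{-2})}>\frac1{4\nu^2}.$$
So the rule never picks any $y_j$. Its total mass on $e_1,\dots,e_k$ is $1/2$, and by (2) its gain is at most $5/2$.

The clairvoyant always picks $y_j$. Let $U$ be the $k\times k$ upper triangular matrix of ones, so that $\|U^{-1}\|\le2$. The compression of $S^*$ to the span of $e_1,\dots,e_k$ dominates $\frac{\nu}{16k^3}UU^\top=4UU^\top\succeq I$. By eigenvalue interlacing, $f(S^*)\ge k/2$.

The ratio is therefore at least $k/5$. Take $k$ maximal with $k+2\le d$ and $2^{13}k^6\le n$. If no such $k$ exists, the claim is trivial. ∎

## J Proof of Theorem 11

Put $A=\mathbb Ef(S_n)$, $\omega_t=\mathbb E\max_{y\in\mathcal K_t}y^\top M_{t-1}^{-1}y$ and $W=\max_{t\le n}t\omega_t$. Since $\mathcal K_t$ is independent of $M_{t-1}$ and the matrices $M_t$ increase, the sequence $\omega_t$ is nonincreasing.

Fix $t\le n$ and let $j=\lfloor t/2\rfloor$. Let $z_i\ge0$ be the eigenvalues of $M_j^{-1}(M_t-M_j)$. The sets after step $j$ are independent of $M_j$, and $t-j\le j+1$. Hence
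$$\mathbb E\sum_iz_i\le(t-j)\omega_{j+1}\le W,\qquad \sum_i\frac{z_i}{1+z_i}=\operatorname{tr}\big(M_t^{-1}(M_t-M_j)\big)\le f(S_n).$$

For all $z\ge0$ we have $\ln(1+z)\le z/8+2z/(1+z)$. For $z\le3$ this follows from $\ln(1+z)\le z/\sqrt{1+z}$. For $z>3$ it follows from $\ln(1+z)-z/8\le\ln8-7/8<3/2$. By Lemma 1(a),
$$\frac t2\,\omega_t\le\sum_{l=j+1}^t\omega_l\le2\,\mathbb E\sum_i\ln(1+z_i)\le\frac W4+4A .$$
Maximizing over $t$ gives $W\le16A$.

Let $S^*$ be the clairvoyant's matrix on an independent copy of the stream. Then $\mathbb Ef(S^*)=\mathbb E\,\mathrm{OPT}$ and $\mathbb E\operatorname{tr}(M_n^{-1}S^*)\le n\omega_n\le16A$. Lemma 1(c) with $\gamma=1$ gives $\mathbb E\,\mathrm{OPT}\le2A+32A=34A$. ∎
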